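\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}

\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\Hess{\mathcal{H}}
\def\Sopt{\cS^{\mathrm{opt}}}
\def\Exp{\operatorname{Exp}}
\def\br{\mathbb{R}}
\def\bH{\mathbb{H}}
\def\rd{\mathrm{d}}
\def\D{\mathrm{D}}
\def\by{\bar y}
\def\bB{\bar B}
\def\ak{\alpha_k}
\def\lk{\lambda_k}
\def\eps{\varepsilon}
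\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Curvature Determines the Admissible Multipliers in\\ Riemannian Bilevel Descent Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian Bilevel Descent Aggregation (RBDA) selects a lower-level solution by adding a vanishing multiple $\ak$ of the upper-level gradient to the lower-level gradient.
Chen, Xu, Ying and Zeng proved that, for geodesically convex objectives on a Hadamard manifold, its inner iterates converge to an optimistic solution if the lower level grows quadratically, $\sum\ak=\infty$ and $\sum\ak^2<\infty$.
We show that both quadratic growth and square summability can be dropped if no geodesic segment carries a nonzero perpendicular parallel Jacobi field, and in particular if the curvature is negative.
On every other Hadamard manifold, square summability is necessary.
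If the lower level grows quadratically away from a complete totally geodesic solution set and the multipliers are nonincreasing, then $\sum\ak^{7/3}<\infty$ suffices on symmetric spaces, including the positive definite matrices, and $\sum\ak^3<\infty$ suffices in Euclidean space.
Neither exponent can be increased.
These convergence theorems hold for every retraction, and under quadratic growth we obtain last-iterate rates at both levels.
\end{abstract}

\noindent\textbf{Keywords:} Bilevel Optimization, Hadamard Manifolds, Convergence of Iterates, Jacobi Fields, Symmetric Spaces

\section{Introduction}\label{sec:intro}
In \emph{Riemannian bilevel optimization}, an upper-level objective $F$ is minimized over the solutions of a lower-level problem, and the variables range over manifolds $\cM$ and $\cN$:
$$
\min_{x\in\cM,\ y\in\cN}F(x,y)\quad\text{s.t.}\quad y\in\cS(x):=\arg\min_{y\in\cN}f(x,y).
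$$
If $\cS(x)$ has more than one point, an inner solver has to find an \emph{optimistic solution}, that is, a minimizer of $F(x,\cdot)$ over $\cS(x)$.
The RBDA method of Chen, Xu, Ying and Zeng~\cite{chen} does so by descending along a combination of the two gradients, in which the upper-level gradient has a multiplier $\ak\to0$ with $\sum\ak=\infty$.

Their main theorem~\cite[Theorem~2]{chen} gives convergence of the inner iterates to one optimistic solution when $\cN$ is a Hadamard manifold and the objectives are geodesically convex (g-convex).
It has two further hypotheses: quadratic growth of the lower level, and $\sum\ak^2<\infty$.
For $\ak\asymp k^{-\theta}$ the second one means $\theta>\frac12$, which is also the range of the Hilbert space theory under quadratic growth~\cite{bot}.
In that analysis, curvature only makes the constants worse.

We show that curvature decides whether these hypotheses are needed at all.
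The iterates can fail to converge by drifting back and forth along a segment of optimistic solutions.
Along such a segment the upper-level gradient must be a parallel Jacobi field.
In negative curvature it therefore vanishes, and then there is no drift.
A quantitative form of this fact bounds the drift on symmetric spaces and leads to the exponent $7/3$.

\subsection{Related work}
\textbf{Hierarchical minimization.}
At a fixed $x$, descent aggregation~\cite{liu} is a diagonal method for a simple bilevel problem.
Cabot~\cite{cabot} and Solodov~\cite{solodov} showed in $\br^n$, without growth conditions, that the iterates of such methods approach a bounded optimal set.
This gives a limit point when the optimal set is a singleton.
For larger optimal sets, convergence was obtained by Attouch and Czarnecki~\cite{ac} and by Peypouquet~\cite{peypouquet} under a summability condition that, for quadratic growth, amounts to $\sum\ak^2<\infty$.
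Bo\c{t}, Chenchene, Csetnek and Hulett~\cite[Theorem~2.3]{bot} prove weak convergence and last-iterate rates under H\"olderian growth, with $\theta>\frac12$ in the quadratic case.
The recent extension to monotone lower levels~\cite{bch} uses an analogous integrability condition, and the sharp bounds of~\cite{song} concern objective values at a fixed regularization parameter.
Our Lemma~\ref{L:approach} is the argument of Cabot and Solodov.
Lemma~\ref{L:anchor} compares the iterates with a path of finite length, an idea of Attouch and Cominetti~\cite{acom}.
Counterexamples built from convex functions with oscillating sublevel sets appear in Bolte and Pauwels~\cite{bp}.

\noindent\textbf{Convexity and curvature.}
Parallel Jacobi fields along complete geodesics define the rank of a nonpositively curved manifold~\cite{bbe}, and we use the local version of this notion.
Lytchak and Petrunin~\cite[Key lemma~2.1]{lp} show that the tangent cones of a convex set are parallel along a geodesic in the set, and that their maximal linear subspaces are invariant under the Jacobi operator.
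Applied to an epigraph, their lemma yields the qualitative fact mentioned above.
Our Lemma~\ref{L:curv} uses the same Jacobi fields to prove an inequality.
In optimization, negative curvature is known to obstruct acceleration~\cite{cb}.
We are not aware of earlier work in which it removes a hypothesis from a bilevel convergence theorem.

\subsection{Contributions and Organization}
Table~\ref{tab} summarizes the results.
\begin{itemize}[label=--,leftmargin=*]
\item On Hadamard manifolds without flat segments (Definition~\ref{D:flat}), we prove the conclusion of~\cite[Theorem~2]{chen} with no growth condition and for all multipliers with $\ak\to0$ and $\sum\ak=\infty$.
On all other Hadamard manifolds we prove that $\sum\ak^2<\infty$ is necessary.
This identifies the admissible multipliers of every Hadamard manifold.
\item For complete totally geodesic solution sets, we replace the exponent $2$ by $7/3$ on symmetric spaces and by $3$ in Euclidean space, and we show that both are optimal.
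\item We treat general retractions and prove a last-iterate rate for the upper-level objective.
Both were left open in~\cite{chen}.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Hadamard manifold} & \textbf{Lower level} & \textbf{Summability} & $\ak\asymp k^{-\theta}$\\
\midrule
any (\cite{chen} for $\Exp$) & QG & $\sum\ak^2<\infty$ & $1/2<\theta\le1$\\
symmetric & QG and TG & $\sum\ak^{7/3}<\infty$ & $3/7<\theta\le1$\\
Euclidean & QG and TG & $\sum\ak^{3}<\infty$ & $1/3<\theta\le1$\\
without flat segments & no growth condition & none & $0<\theta\le1$\\
\bottomrule
\end{tabular}
\caption{Conditions for convergence of the iterates, besides g-convexity, $\ak\to0$ and $\sum\ak=\infty$. QG is quadratic growth, and TG means that the solution set is a complete totally geodesic submanifold. The two middle rows assume nonincreasing multipliers.}
\label{tab}
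\end{table}

Section~\ref{sec:prelim} recalls the geometry that we use, and Section~\ref{sec:alg} recalls the iteration.
Section~\ref{sec:analysis} states the results, and Section~\ref{sec:concl} lists open questions.
The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\cN$ is a \textbf{Hadamard manifold}: smooth, finite-dimensional, complete, simply connected and of nonpositive sectional curvature.
We write $\rd$ for the distance, and $\cG$ and $\Hess$ for the Riemannian gradient and Hessian.
A \textbf{retraction} is a smooth map $\cR:\cT\cN\to\cN$ with $\cR_y(0)=y$ and $\D\cR_y(0)=\mathrm{Id}$.

We use the following standard facts~\cite{bh,eberlein}.
The function $\rd^2$ is smooth, and $\Hess\,\rd^2(\cdot,w)\succeq2\,\mathrm{Id}$.
The map $\Exp_y^{-1}$ is $1$-Lipschitz.
The distance between two geodesics is a convex function of their common parameter.
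For a closed g-convex set $K$, the function $\rd(\cdot,K)$ is g-convex and the projection $P_K$ is $1$-Lipschitz.
The Busemann function $y\mapsto\lim_{t\to\infty}(\rd(y,\gamma(t))-t)$ of a unit-speed ray $\gamma$ is g-convex, has gradient $-\dot\gamma(0)$ at $\gamma(0)$, and is of class $C^2$~\cite{hih}.

Let $R$ be the curvature tensor, with the sign for which $\ip{R(u,v)v}{u}$ is the sectional curvature of an orthonormal pair, and put
$$
A_v:=-R(\cdot,v)v .
$$
This operator is self-adjoint and positive semidefinite, and $\ip{A_vu}{u}=\ip{A_uv}{v}$.
A \textbf{Jacobi field} along a geodesic $\gamma$ is a solution of $J''=A_{\dot\gamma}J$.
It is determined by its values at two distinct times, which may be prescribed freely, and
\begin{equation}\label{E:jac}
(\|J\|^2)''=2\|J'\|^2+2\ip{A_{\dot\gamma}J}{J}\ge2\|J'\|^2 .
\end{equation}

\begin{definition}\label{D:flat}
A nonconstant geodesic segment $\gamma$ is \textbf{flat} if it carries a nonzero parallel field $E\perp\dot\gamma$ with $A_{\dot\gamma}E=0$.
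\end{definition}

Manifolds of negative curvature, such as the real and complex hyperbolic spaces, have no flat segment.

If $\cN$ is a \textbf{symmetric space}, then $R$ is parallel, and $\Exp_y$ maps each plane of zero sectional curvature in $\cT_y\cN$ isometrically onto a totally geodesic surface~\cite[Ch.~IV and V]{helgason}.
Examples are $\br^n$, hyperbolic spaces, the symmetric positive definite (SPD) matrices with the affine-invariant metric, and their products.

Finally, if a $C^2$ function $u$ is nonnegative on a compact neighborhood $K'$ of a compact set $K$, then
\begin{equation}\label{E:gl}
\|\cG u\|^2\le2L\,u\quad\text{on }K,
\end{equation}
where $L$ depends on $u$ only through bounds for $\cG u$ and $\Hess u$ on $K'$.
Indeed, let $L$ bound $\|\Hess u\|$ on $K'$ and be so large that the geodesic steps $-\cG u(y)/L$ from points $y\in K$ stay in $K'$.
Taylor's formula along such a step gives $0\le u(y)-\|\cG u(y)\|^2/(2L)$.

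\section{Riemannian Bilevel Descent Aggregation}\label{sec:alg}
We fix the upper-level variable $x$ and omit it from the notation.
Put $\psi:=f(x,\cdot)$ and $\Psi:=F(x,\cdot)$, and let
$$
\cS:=\arg\min_{\cN}\psi,\qquad\psi^*:=\min_\cN\psi,\qquad\Sopt:=\arg\min_{\cS}\Psi,\qquad\varphi:=\min_\cS\Psi .
$$
With a retraction $\cR$, a constant stepsize $s>0$ and an aggregation parameter $\mu$, the inner iteration of~\cite{chen} is
\begin{equation}\label{E:upd}
y_{k+1}=\cR_{y_k}\Bigl(-s\bigl((1-\mu)\,\cG\psi(y_k)+\mu\ak\,\cG\Psi(y_k)\bigr)\Bigr).
\end{equation}
It is a gradient step of size $\tau$ on $\Phi_{\lk}$, where
\begin{equation}\label{E:phi}
\Phi_\lambda:=\psi+\lambda\Psi,\qquad\tau:=s(1-\mu),\qquad\lk:=\Lambda\ak,\qquad\Lambda:=\frac{\mu}{1-\mu}.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}
Theorems~\ref{T:main} and~\ref{T:sym} give convergence of the iterates, and Theorem~\ref{T:rate} gives rates.
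Theorem~\ref{T:sharp} shows that the summability conditions cannot be weakened.

\subsection{Setting and assumptions}
\begin{assumption}\label{A:geom}
The functions $\psi$ and $\Psi$ are $C^2$ on $\cN$, and $\psi$ is g-convex.
There are $\by\in\Sopt$ and $\rho>\rd(y_0,\by)$ such that $\Psi$ is g-convex on the closed ball $\bB$ of radius $\rho$ about $\by$.
\end{assumption}

\begin{assumption}\label{A:mult}
$\mu\in(0,1)$, $\ak\in(0,1]$, $\ak\to0$ and $\sum_k\ak=\infty$.
\end{assumption}

Both assumptions are among the hypotheses of~\cite[Theorem~2]{chen}.
So is the next one, which we impose only where it is named.

\begin{assumption}\label{A:qg}
For some $c>0$, every $y\in\bB$ satisfies $\rd^2(y,\cS)\le c\,(\psi(y)-\psi^*)$.
\end{assumption}

We study the following property.
\begin{itemize}[leftmargin=2.5em]
\item[(P)] \emph{There is $s_0>0$ such that, for every $s\in(0,s_0]$, the iterates~\eqref{E:upd} stay in $\bB$ and converge to a point of $\Sopt$.}
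\end{itemize}
By continuity, (P) implies $\psi(y_k)\to\psi^*$ and $\Psi(y_k)\to\varphi$.
As in~\cite{chen}, the threshold $s_0$ depends on the problem, the initial point and the parameters.
The retraction is arbitrary unless it is specified.

\subsection{Convergence}
\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:geom} and~\ref{A:mult}, property \textup{(P)} holds in each of the following cases:
\begin{enumerate}
\item $\cS$ contains no flat segment that starts at $\by$;
\item Assumption~\ref{A:qg} holds and $\sum_k\ak^2<\infty$.
\end{enumerate}
In particular, if $\cN$ has no flat segment, then Assumptions~\ref{A:geom} and~\ref{A:mult} alone imply \textup{(P)}.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
Case (ii) extends~\cite[Theorem~2]{chen} from $\Exp$ to any retraction, although without the explicit stepsize bound given there.
In case (i), $\psi$ may grow arbitrarily slowly away from $\cS$, the multipliers may decay arbitrarily slowly, and $\Sopt$ may be unbounded.
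This case applies as soon as the sectional curvatures at the single point $\by$ are negative.

Under global hypotheses, the stepsize bound is explicit and depends neither on the curvature nor on the initial point.

\begin{proposition}\label{P:global}
Let $\cN$ have no flat segment and let its sectional curvature be bounded below.
Let $\psi$ and $\Psi$ be g-convex $C^2$ functions on $\cN$ with bounded Hessians, with $\Hess\psi\preceq L_f\,\mathrm{Id}$ and $\Sopt\ne\emptyset$.
Let Assumption~\ref{A:mult} hold with nonincreasing $\ak$, and let $\cR=\Exp$.
If $s(1-\mu)L_f<2$, then the iterates converge to a point of $\Sopt$ from every $y_0\in\cN$.
\end{proposition}

The proof is in Appendix~\ref{app:global}.
In Euclidean spaces and SPD manifolds of dimension at least two, every segment is flat.
The next theorem weakens square summability on these manifolds.

\begin{theorem}\label{T:sym}
Let Assumptions~\ref{A:geom}--\ref{A:qg} hold with nonincreasing $\ak$, and let $\cS$ be a complete totally geodesic submanifold of $\cN$, without boundary.
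Then \textup{(P)} holds in each of the following cases:
\begin{enumerate}
\item $\cN$ is a symmetric space and $\sum_k\ak^{7/3}<\infty$;
\item $\cN=\br^n$ and $\sum_k\ak^3<\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sym}.
Totally geodesic solution sets are the ones that motivate~\cite{chen}.
The hypothesis on $\cS$ is automatic if $\psi$ grows quadratically near every point of $\cS$, because the closed g-convex set $\cS$ is then a $C^1$ submanifold without boundary~\cite{rb}.
Hence, for $C^2$ objectives in $\br^n$, case (ii) enlarges the range $\theta>\frac12$ of~\cite[Theorem~2.3]{bot} for convergence of the iterates to $\theta>\frac13$, under the same global quadratic growth.

\begin{theorem}\label{T:rate}
Let $\ak=a(k+1)^{-\theta}$ with $a\in(0,1]$ and $\theta\in(0,1)$, and put $\vartheta:=\min\{\theta,1-\theta\}$.
Let Assumption~\ref{A:qg} hold, together with the hypotheses of one case of Theorem~\ref{T:main} or~\ref{T:sym}.
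Then, for every sufficiently small $s$:
\begin{enumerate}
\item $\rd(y_k,\cS)=O(k^{-\theta})$ and $\psi(y_k)-\psi^*=O(k^{-2\theta})$;
\item $|\Psi(y_k)-\varphi|=O(k^{-\vartheta})$;
\item if the sectional curvatures at $\by$ are negative and $\cG\Psi(\by)\ne0$, then $\rd(y_k,\by)=O(k^{-\vartheta/4})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}.
For $\theta>\frac12$, \cite[Theorem~3]{chen} gives the orders $k^{-1}$ and $k^{-(1-\theta)}$ for the two objectives at an unspecified index in $[k/2,k]$.
Theorem~\ref{T:rate} holds at the last iterate and has the larger lower-level exponent $2\theta$.
In this range, (ii) is a manifold counterpart of the bound $o(k^{-(1-\theta)})$ of~\cite{bot}.
The exponent $\vartheta$ is largest at $\theta=\frac12$, which square summability excludes and Theorems~\ref{T:main}(i) and~\ref{T:sym} allow.
Part (iii) assumes no growth of $\Psi$ on $\cS$, since the curvature forces growth of order four.

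\subsection{Sharpness}
\begin{theorem}\label{T:sharp}
Let Assumption~\ref{A:mult} hold, let $\cR=\Exp$, and suppose that one of the following holds:
\begin{enumerate}
\item $\cN$ is a Hadamard manifold with a flat segment, and $\sum_k\ak^2=\infty$;
\item $\cN=\br\times\bH^2$, the $\ak$ are nonincreasing, and $\sum_k\ak^{7/3}=\infty$;
\item $\cN=\br^2$, the $\ak$ are nonincreasing, and $\sum_k\ak^3=\infty$.
\end{enumerate}
Then there are g-convex $C^2$ functions $\psi,\Psi$ on $\cN$, a point $\by\in\Sopt$ and numbers $\rho,s_0>0$ such that Assumption~\ref{A:qg} holds and, whenever $s\in(0,s_0]$ and $\rd(y_0,\by)\le\rho/4$, the iterates stay in $\bB$ and do not converge.
In cases \textup{(ii)} and \textup{(iii)}, $\cS$ is a complete totally geodesic submanifold without boundary.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.
Here $\bH^2$ is the hyperbolic plane, and $\br\times\bH^2$ is, up to scale, the manifold of $2\times2$ SPD matrices.
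Case (i) also shows that the hypothesis on $\cS$ in Theorem~\ref{T:sym} cannot be omitted.

Fix $\mu\in(0,1)$ and $\cR=\Exp$.
Call a sequence $\{\ak\}\subset(0,1]$ with $\ak\to0$ \emph{admissible for $\cN$} if (P) holds for every problem on $\cN$ that satisfies Assumptions~\ref{A:geom} and~\ref{A:qg}.

\begin{corollary}\label{C:class}
Let $\dim\cN\ge1$.
If $\cN$ has no flat segment, then $\{\ak\}$ is admissible if and only if $\sum_k\ak=\infty$.
If $\cN$ has a flat segment, then $\{\ak\}$ is admissible if and only if $\sum_k\ak=\infty$ and $\sum_k\ak^2<\infty$.
\end{corollary}

The proof is in Appendix~\ref{app:class}.

\section{Conclusion}\label{sec:concl}
Hadamard manifolds fall into two classes with respect to descent aggregation.
Without flat segments, the inner iterates converge for every vanishing nonsummable multiplier sequence, and no growth condition is needed.
With a flat segment, the summability condition of~\cite{chen} is necessary for their class of problems.
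For complete totally geodesic solution sets, the critical exponent is $7/3$ over the class of symmetric spaces and $3$ over the class of Euclidean spaces.

We have shown the optimality of $7/3$ on $\br\times\bH^2$, and we do not know whether it is the exponent of every nonflat symmetric space of rank at least two.
We also do not know whether Theorem~\ref{T:sym} needs monotone multipliers.
Our results concern the inner loop with a constant stepsize.
They do not cover the Barzilai--Borwein steps or the upper-level iteration of RBDA.

\appendix
\section{Proofs for the Convergence Analysis}\label{app}
We subtract constants so that $\psi^*=\varphi=0$, and we use the notation~\eqref{E:phi}.
Fix $\rho'$ with $\rd(y_0,\by)<\rho'<\rho$, let $B'$ be the closed ball of radius $\rho'$ about $\by$, and put
$$
Z:=\Sopt\cap\bB,\qquad p:=\cG\Psi(\by),\qquad G:=\max_{\bB}\|\cG\Psi\|,\qquad m_\lambda:=\min_{\bB}\Phi_\lambda\le0 .
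$$
The set $Z$ is compact and g-convex.
We abbreviate $\Phi_k:=\Phi_{\lk}$, $m_k:=m_{\lk}$ and $g_k:=\cG\Phi_k(y_k)$.
The letter $C$ denotes positive constants that may change from line to line and do not depend on $k$ or $\lambda$.
They do not depend on $\tau$ in arguments in which $\tau$ is still to be chosen.

For $y\in\bB$ we have $P_\cS(y)\in\bB$ and $\Psi(P_\cS(y))\ge0$.
Under Assumption~\ref{A:qg} it follows that
\begin{equation}\label{E:low}
\Psi(y)\ge-G\,\rd(y,\cS),\qquad\Phi_\lambda(y)\ge c^{-1}\rd^2(y,\cS)-\lambda G\,\rd(y,\cS)\qquad(y\in\bB).
\end{equation}

\subsection{Auxiliary lemmas}
Assumptions~\ref{A:geom} and~\ref{A:mult} hold throughout this subsection.

\begin{lemma}\label{L:step}
There are $\zeta,\tau_0>0$, depending on $\psi$ and $\Psi$ only through bounds for their gradients and Hessians on $\bB$, with the following property.
If $\tau\le\tau_0$ and $y_k\in B'$, then $y_{k+1}\in\bB$, $\Phi_k(y_{k+1})\le\Phi_k(y_k)$, and every $w\in\bB$ satisfies
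\begin{align}
\rd^2(y_{k+1},w)&\le\rd^2(y_k,w)-2\tau\bigl(\Phi_k(y_k)-\Phi_k(w)\bigr)+\zeta\tau^2\|g_k\|^2\label{E:raw}\\
&\le\rd^2(y_k,w)-\tau\bigl(\Phi_k(y_k)-m_k\bigr)+2\tau\bigl(\Phi_k(w)-m_k\bigr).\label{E:step}
\end{align}
\end{lemma}

\begin{proof}
Since $\lk\le\Lambda$, the gradients and Hessians of the $\Phi_k$ are uniformly bounded on $\bB$.
For small $\tau$, the curve $t\mapsto\cR_{y_k}(-tg_k)$, $0\le t\le\tau$, therefore lies in $\bB$.
Taylor's formula for $\rd^2(\cR_{y_k}(\cdot),w)$ and for $\Phi_k\circ\cR_{y_k}$ gives, with a constant $\zeta$ that is uniform by compactness,
\begin{align*}
\rd^2(y_{k+1},w)&\le\rd^2(y_k,w)+2\tau\ip{g_k}{\Exp^{-1}_{y_k}w}+\zeta\tau^2\|g_k\|^2,\\
\Phi_k(y_{k+1})&\le\Phi_k(y_k)-\tau\|g_k\|^2+\zeta\tau^2\|g_k\|^2 .
\end{align*}
The first line and g-convexity give~\eqref{E:raw}.
By~\eqref{E:gl}, $\|g_k\|^2\le2L(\Phi_k(y_k)-m_k)$.
It remains to require $\zeta\tau_0\max\{1,2L\}\le1$.
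\end{proof}

\begin{lemma}\label{L:anchor}
Suppose that every $w\in Z\cap B'$ is the limit of a sequence $\{w_k\}\subset\bB$ with
$$
\sum_k\rd(w_k,w_{k+1})<\infty,\qquad\sum_k\bigl(\Phi_k(w_k)-m_k\bigr)<\infty .
$$
Then, for all small $\tau$, the iterates stay in $B'$ and converge to a point of $Z$.
\end{lemma}

\begin{proof}
For such a sequence let $e_k:=2\tau(\Phi_k(w_k)-m_k)+4\rho\,\rd(w_k,w_{k+1})$.
If $y_k\in B'$, then~\eqref{E:step} gives
\begin{equation}\label{E:fejer}
\rd^2(y_{k+1},w_{k+1})\le\rd^2(y_k,w_k)-\tau\bigl(\Phi_k(y_k)-m_k\bigr)+e_k .
\end{equation}
First take $w=\by$, and choose $\eps>0$ with $\eps+(\rd^2(y_0,\by)+5\rho\eps)^{1/2}\le\rho'$.
After replacing finitely many initial terms by $\by$, we have $w_0=\by$ and $\sum_k\rd(w_k,w_{k+1})\le\eps$.
For small $\tau$ we then have $\sum_ke_k\le5\rho\eps$.
By induction,~\eqref{E:fejer} gives $y_k\in B'$ for every $k$, and summing it gives $\sum_k(\Phi_k(y_k)-m_k)<\infty$.

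Since $\sum_k\lk=\infty$ and $m_k\le0$, there is a subsequence along which $\psi(y_k)/\lk+\Psi(y_k)\le o(1)$.
Each of its cluster points $\hat y$ satisfies $\psi(\hat y)=0$ and $\Psi(\hat y)\le0$, so $\hat y\in Z\cap B'$.
Now apply~\eqref{E:fejer} to a sequence associated with $w=\hat y$.
It shows that $\rd(y_k,w_k)$ has a limit.
This limit is zero along a subsequence, and hence $y_k\to\hat y$.
\end{proof}

\begin{lemma}\label{L:approach}
Let $0<r_0<r$ and $\{y:\rd(y,Z)\le r\}\subset B'$.
There is $\tau_1>0$ such that, if $\tau\le\tau_1$ and $\rd(y_0,Z)\le r_0$, the iterates stay in $B'$ and $\rd(y_k,Z)\to0$.
Moreover, one $\tau_1$ serves all pairs $(\tilde\psi,\tilde\Psi)$ of g-convex $C^2$ objectives that vanish on $Z$, satisfy $\tilde\psi\ge\psi$ and $\tilde\Psi\ge\Psi$, and obey a common bound on their gradients and Hessians on $\bB$.
\end{lemma}

\begin{proof}
Let $D_k:=\rd^2(y_k,Z)$.
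If $y_k\in B'$, then~\eqref{E:step} with $w=P_Z(y_k)$ gives
\begin{equation}\label{E:dist}
D_{k+1}\le D_k-\tau\bigl(\Phi_k(y_k)+m_k\bigr)\le D_k+C\tau\lk .
\end{equation}
Passing to $(\tilde\psi,\tilde\Psi)$ can only increase $\Phi_k$ and $m_k$.
Hence the iterates of that pair also satisfy~\eqref{E:dist} with the original $\Phi_k$ and $m_k$, and we use nothing else about the iterates.

A minimizer $y_\lambda$ of $\Phi_\lambda$ on $\bB$ satisfies $\psi(y_\lambda)\le-\lambda\Psi(y_\lambda)$, so its cluster points as $\lambda\to0$ lie in $\cS$.
From $0\ge m_\lambda/\lambda\ge\Psi(y_\lambda)$ we obtain $m_\lambda=o(\lambda)$.
For $\eps>0$, the function $\max\{\psi,\Psi\}$ has a positive lower bound $2\delta$ on the compact set $\{y\in\bB:\rd(y,Z)\ge\eps\}$.
Consequently, for some $k_\eps$,
\begin{equation}\label{E:away}
\Phi_k+m_k\ge\delta\lk\quad\text{on this set for all }k\ge k_\eps .
\end{equation}
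By~\eqref{E:dist}, $D_{k+1}\le\max\{D_k,\eps^2+C\tau\lk\}$ for $k\ge k_\eps$.
With $\eps=r_0$ and $\tau$ small, induction gives $D_k\le r_0^2+C\tau\Lambda(k_{r_0}+1)\le r^2$ for all $k$.
For arbitrary $\eps$, \eqref{E:dist}, \eqref{E:away} and $\sum_k\lk=\infty$ show that $D_k<\eps^2$ infinitely often.
The bound on $D_{k+1}$ then gives $\limsup_kD_k\le\eps^2$.
\end{proof}

The next lemma shows that curvature forces $\Psi$ to lie above its linearization by a definite amount.
For $v\in\cT_{\by}\cN$ with $\|v\|\le\rho$, let $\gamma(t):=\Exp_{\by}(tv/2)$.
Let $E$ be the parallel field along $\gamma$ with $E(0)=p$, and let $J$ be the Jacobi field with $J(0)=E(0)$ and $J(1)=E(1)$.
Put
$$
h(v):=\Psi(\Exp_{\by}v)-\ip pv\ge0,\qquad\omega(v):=\|p\|^2-\ip{J(\tfrac12)}{E(\tfrac12)} .
$$

\begin{lemma}\label{L:curv}
The following hold for $\|v\|\le\rho$, with constants independent of $v$:
\begin{enumerate}
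\item $\omega(v)^2\le C\,h(v)$;
\item if $\omega(v)=0$, then $A_{\dot\gamma}E=0$ on $[0,1]$;
\item $\omega(v)=\frac1{32}\ip{A_vp}{p}+O(\|v\|^3)$;
\item if $\cN$ is a symmetric space, then $\ip{A_pv}{v}^2\le C\,h(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $p\ne0$.
By~\eqref{E:jac}, $\|J\|\le\|p\|$ on $[0,1]$.

For (i), let $\phi:=\Psi\circ\gamma$, which is convex on $[0,2]$, and let $\eta:=\phi'(1)-\phi'(0)$.
Then
$$
h(v)=\int_0^2\bigl(\phi'(t)-\phi'(0)\bigr)\,dt\ge\eta .
$$
Along $\gamma([0,1])$ we have $0\preceq\Hess\Psi\preceq C\,\mathrm{Id}$, so $\|\Hess\Psi[\dot\gamma]\|^2\le C\phi''$.
Integration and the Cauchy--Schwarz inequality give
\begin{equation}\label{E:par}
\|\cG\Psi(\gamma(t))-E(t)\|\le C\sqrt\eta\qquad(0\le t\le1).
\end{equation}
For $|\sigma|\le\rho/(2\|p\|)$, let $\gamma_\sigma:[0,1]\to\bB$ be the geodesic from $\Exp_{\gamma(0)}(\sigma E(0))$ to $\Exp_{\gamma(1)}(\sigma E(1))$.
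The variation field of this family at $\sigma=0$ is $J$.
By g-convexity,
$$
\Delta(\sigma):=\tfrac12\Psi(\gamma_\sigma(0))+\tfrac12\Psi(\gamma_\sigma(1))-\Psi(\gamma_\sigma(\tfrac12))\ge0,\qquad\Delta(0)\le\eta .
$$
Since $\gamma_\sigma$ depends smoothly on $(\sigma,v)$, the first two derivatives of $\Delta$ are bounded uniformly in $v$.
Thus~\eqref{E:gl} gives $|\Delta'(0)|\le C\sqrt\eta$.
On the other hand,
$$
\Delta'(0)=\tfrac12\|p\|^2+\tfrac12\ip{\cG\Psi(\gamma(1))}{E(1)}-\ip{\cG\Psi(\gamma(\tfrac12))}{J(\tfrac12)},
$$
which differs from $\omega(v)$ by at most $C\sqrt\eta$ by~\eqref{E:par}.
This proves (i).

For (ii), $\omega(v)=0$ gives $\|J(\frac12)\|\ge\|p\|$.
The convex function $\|J\|^2$ is then constant on $[0,1]$, and $J'=0$ by~\eqref{E:jac}.
Hence $J=E$ and $A_{\dot\gamma}E=J''=0$.

For (iii), the field $J-E$ vanishes at $0$ and $1$, and its second derivative is $A_{\dot\gamma}J=O(\|v\|^2)$.
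Hence $J-E=O(\|v\|^2)$ and $\ip{J-E}{E}''=\frac14\ip{A_vp}{p}+O(\|v\|^3)$.
Solving this boundary value problem and evaluating at $t=\frac12$ gives (iii).

For (iv), $A_{\dot\gamma}$ is the constant operator $A_v/4$ in a parallel frame.
In this frame,
$$
J(t)=\cosh\bigl(\tfrac12(t-\tfrac12)A_v^{1/2}\bigr)\operatorname{sech}\bigl(\tfrac14A_v^{1/2}\bigr)p .
$$
The operators $A_v$ are uniformly bounded, so
$$
\omega(v)=\bigl\langle\bigl(\mathrm{Id}-\operatorname{sech}(\tfrac14A_v^{1/2})\bigr)p,\,p\bigr\rangle\ge C^{-1}\ip{A_vp}{p}=C^{-1}\ip{A_pv}{v}.
$$
Now (iv) follows from (i).
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{app:main}
\begin{proof}
If $p=0$, then $\Psi\ge0$ on $\bB$ and $m_k=0$.
Lemma~\ref{L:anchor} applies with $w_k=w$, and no further hypothesis is needed.

Let $p\ne0$, and consider case (i).
Suppose that $Z$ contains a point $\Exp_{\by}v$ with $v\ne0$.
The segment from $\by$ to this point lies in $Z$, so $\ip pv=0$ and $h(v)=0$.
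By Lemma~\ref{L:curv}(i) and (ii), the first half of this segment is flat, contrary to the hypothesis.
Hence $Z=\{\by\}$, and Lemma~\ref{L:approach} with $r=\rho'$ gives (P).

In case (ii),~\eqref{E:low} gives $0\le-m_k\le cG^2\lk^2/4$, and Lemma~\ref{L:anchor} applies with $w_k=w$.
\end{proof}

\subsection{Proof of Proposition~\ref{P:global}}\label{app:global}
\begin{proof}
Fix $\by\in\Sopt$.
Assumption~\ref{A:geom} holds for every large $\rho$.
By the preceding proof, either $p=0$ and $\Psi\ge0$ on $\cN$, or $\Sopt=\{\by\}$.
In the second case,~\eqref{E:away} on the sphere of radius $r$ about $\by$, together with g-convexity and $\Phi_k(\by)=0$, shows that for every $r>0$ there is $\delta>0$ with
\begin{equation}\label{E:coer}
\Phi_k(y)\ge\delta\lk\,\rd(y,\by)/r\qquad\text{for all large $k$ and all $y$ with }\rd(y,\by)\ge r .
\end{equation}
In both cases, therefore, $\Phi_\nu\ge-M$ on $\cN$ for some $\nu>0$ and $M\ge0$.
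For large $k$ put $\eta_k:=\lk/(\nu-\lk)$.
The functions
$$
U_k:=(1+\eta_k)\Phi_k+\eta_kM=\psi+\eta_k(\Phi_\nu+M)
$$
are nonnegative and nonincreasing in $k$.
Since $\tau L_f<2$ and $\lk\to0$, Taylor's formula gives $U_k(y_{k+1})\le U_k(y_k)-C^{-1}\|g_k\|^2$ for large $k$.
Hence $\sum_k\|g_k\|^2<\infty$.

For $w\in\Sopt$ let $Y_w:=(1+\rd^2(\cdot,w))^{1/2}$.
If the curvature is at least $-\kappa^2$ with $\kappa\ge0$, Hessian comparison gives $\Hess\,\rd^2(\cdot,w)\preceq2(1+\kappa\,\rd(\cdot,w))\,\mathrm{Id}$, so $\Hess Y_w$ is bounded above on $\cN$.
By Taylor's formula and g-convexity,
$$
Y_w(y_{k+1})\le Y_w(y_k)-\tau\,\frac{\Phi_k(y_k)}{Y_w(y_k)}+C\|g_k\|^2 .
$$
If $\Psi\ge0$, it follows that $Y_w(y_k)$ converges for every $w\in\Sopt$ and that $\sum_k\Phi_k(y_k)<\infty$.
As in Lemma~\ref{L:anchor}, some cluster point lies in $\Sopt$, and it is the limit.

If $\Sopt=\{\by\}$, then~\eqref{E:coer} bounds the fraction below by $\delta\lk/\sqrt{1+r^2}$ whenever $k$ is large and $\rd(y_k,\by)\ge r$.
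Hence $\rd(y_k,\by)<r$ infinitely often.
After such an index $k$, and until the next one, $Y_{\by}$ increases by at most $\tau\|g_k\|+C\sum_{j>k}\|g_j\|^2$, which tends to zero.
Thus $\limsup_k\rd(y_k,\by)\le r$ for every $r>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:sym}}\label{app:sym}
\begin{proof}
The case $p=0$ was settled in Appendix~\ref{app:main}, so let $p\ne0$.
We construct the sequences required by Lemma~\ref{L:anchor}.
Write $\Exp:=\Exp_{\by}$ and $V:=\cT_{\by}\cS$, so that $\cS=\Exp(V)$.
Since $\by$ minimizes $\Psi$ on the submanifold $\cS$, we have $p\perp V$.
Let $V_0:=V\cap\ker A_p$, and let $V_1$ be its orthogonal complement in $V$.
Fix $w\in Z\cap B'$.

\emph{Step 1: a substitute for the linear part of $\Psi$.}
Let $b$ be $\|p\|$ times the Busemann function of the ray $t\mapsto\Exp(-tp/\|p\|)$.
Then $b(\by)=0$ and $\cG b(\by)=p$, so $b(\Exp v)\ge\ip pv$ for every $v$.
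If $v_0\in V_0\setminus\{0\}$, then $v_0$ and $p$ span a plane of zero curvature.
On this plane $\Exp$ preserves distances, and hence $b(\Exp v_0)=0$.
The nonnegative $C^2$ function $b\circ\Exp-\ip p\cdot$ thus vanishes on $V_0$, together with its gradient.
It follows that
\begin{equation}\label{E:bup}
b(\Exp(v_0+z))\le\ip pz+C\|z\|^2\qquad(v_0\in V_0,\ \|v_0\|\le\rho,\ \|z\|\le\rho).
\end{equation}
We have $h(\Exp^{-1}w)=0$, so $\Exp^{-1}w\in V_0$ by Lemma~\ref{L:curv}(iv).
Moreover, $\Exp^{-1}w$ is an interior minimizer of $h$, so
\begin{equation}\label{E:Psiup}
\Psi(y)=\ip p{\Exp^{-1}y}+h(\Exp^{-1}y)\le b(y)+C\,\rd^2(y,w)\qquad(y\in\bB).
\end{equation}

\emph{Step 2: the variation of $\psi$ along $\cS$.}
Let $v\in V$ and $z\in V^\perp$ with $\|v+z\|\le\rho$, and let $e\in V$ be a unit vector.
We claim that
\begin{equation}\label{E:tan}
|\D(\psi\circ\Exp)(v+z)[e]|\le C\|z\|^2 .
\end{equation}
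Put $y:=\Exp(v+z)$ and $y^\pm:=\Exp_{\Exp v}(\pm\D\Exp(v)[e])$.
The points $y^\pm$ lie in $\cS$, because $\cS$ is complete and totally geodesic.
By g-convexity, $\ip{\cG\psi(y)}{\Exp_y^{-1}y^\pm}\le0$.
The vectors $\Exp_y^{-1}y^\pm\mp\D\Exp(v+z)[e]$ depend smoothly on $(v,z,e)$ and vanish at $z=0$, so they are $O(\|z\|)$.
Also $\cG\psi(y)=O(\|z\|)$.
These three facts give~\eqref{E:tan}.

\emph{Step 3: an approximate minimizer near $\Exp(V_0)$.}
Let $y_\lambda=\Exp v$ minimize $\Phi_\lambda$ on $\bB$, and write $v=v_0+v_1+z$ with $v_0\in V_0$, $v_1\in V_1$ and $z\in V^\perp$.
By~\eqref{E:low} and $m_\lambda\le0$, we have $\|z\|\le\rd(y_\lambda,\cS)\le cG\lambda$.
The operator $A_p^{1/2}$ vanishes on $V_0$ and is injective on $V_1$, so Lemma~\ref{L:curv}(iv) gives
$$
\|v_1\|\le C\bigl(\|A_p^{1/2}v\|+\|z\|\bigr)\le C\bigl(h(v)^{1/4}+\lambda\bigr).
$$
Let $y':=\Exp(v_0+z)$.
By~\eqref{E:tan}, \eqref{E:bup} and the identity $m_\lambda=\psi(y_\lambda)+\lambda\ip pz+\lambda h(v)$,
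\begin{align}
\psi(y')+\lambda b(y')&\le\psi(y_\lambda)+C\lambda^2\|v_1\|+\lambda\ip pz+C\lambda^3\notag\\
&\le m_\lambda+\lambda\bigl(C\lambda\,h(v)^{1/4}-h(v)\bigr)+C\lambda^3\le m_\lambda+C\lambda^{7/3}.\label{E:73}
\end{align}
The last inequality uses $\max_{t\ge0}(C\lambda t-t^4)=O(\lambda^{4/3})$.
Note also that $\rd(y',\Exp v_0)\le C\lambda$.

\emph{Step 4: moving the approximate minimizer to $w$.}
Let $u$ be a continuous g-convex function that vanishes on a complete geodesic $\gamma$, and let $y\in\cN$ and $t>0$.
Then there is a point $\tilde y$ with
$$
u(\tilde y)\le u(y),\qquad\rd(\tilde y,\gamma(t))\le\rd(y,\gamma(0)).
$$
Indeed, for $T>t$ let $y^T$ be the point at the fraction $t/T$ of the segment from $y$ to $\gamma(T)$.
Convexity gives $u(y^T)\le(1-t/T)u(y)$ and $\rd(y^T,\gamma(t))\le\rd(y,\gamma(0))$, and we take a cluster point as $T\to\infty$.

The function $u=\psi+\lambda b$ vanishes on $\Exp(V_0)$.
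Starting from $y'$, apply this observation first along the geodesic from $\Exp v_0$ to $\by$, and then along the geodesic from $\by$ to $w$, omitting a move whose endpoints coincide.
We obtain a point $w(\lambda)$ with $\rd(w(\lambda),w)\le C\lambda$ and $u(w(\lambda))\le u(y')$.
For small $\lambda$ it lies in $\bB$, and~\eqref{E:Psiup} and~\eqref{E:73} give
\begin{equation}\label{E:wl}
\rd(w(\lambda),w)\le C\lambda,\qquad\Phi_\lambda(w(\lambda))\le m_\lambda+C\lambda^{7/3}.
\end{equation}
For the remaining $\lambda\le\Lambda$ we put $w(\lambda):=w$ and enlarge $C$.

\emph{Step 5: proof of \textup{(i)}.}
Let $\nu_n:=\Lambda n^{-3}$ for $n\ge1$, and put $w_k:=w(\nu_n)$ when $\nu_{n+1}<\lk\le\nu_n$.
Then $w_k\to w$.
Since the $\lk$ are nonincreasing, $\sum_k\rd(w_k,w_{k+1})\le C\sum_n\nu_n<\infty$.
For these $k$ and $n$ we have $\nu_n\le8\lk$, $\nu_n-\lk\le C\lk^{4/3}$ and $|\Psi(w_k)|\le C\lk$.
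Moreover, $m_\lambda$ is nonincreasing in $\lambda$, because $\Psi(y_\lambda)\le0$.
Hence~\eqref{E:wl} gives
$$
\Phi_k(w_k)=\Phi_{\nu_n}(w_k)-(\nu_n-\lk)\Psi(w_k)\le m_{\nu_n}+C\lk^{7/3}\le m_k+C\lk^{7/3},
$$
and Lemma~\ref{L:anchor} applies.

\emph{Step 6: proof of \textup{(ii)}.}
Place the origin at $\by$, so that $\cS=V$ and $b=\ip p\cdot$.
The convex function $\psi$ is constant on $V$, and hence invariant under translations by $V$.
By Assumption~\ref{A:qg}, its Hessian at $0$ is positive definite on $V^\perp$.
For small $\lambda$, the inverse function theorem gives a Lipschitz curve $z(\lambda)\in V^\perp$ with $z(0)=0$ and $\cG\psi(z(\lambda))=-\lambda p$.
The point $w+z(\lambda)$ minimizes $\psi+\lambda b$ on $\br^n$, and $\psi+\lambda b\le\Phi_\lambda$ on $\bB$.
By~\eqref{E:Psiup},
$$
\Phi_\lambda(w+z(\lambda))\le m_\lambda+C\lambda^3 .
$$
Lemma~\ref{L:anchor} applies with $w_k:=w+z(\lk)$ for large $k$, and $w_k:=w$ otherwise.
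\end{proof}

\subsection{Proof of Theorem~\ref{T:rate}}\label{app:rate}
\begin{proof}
In every case, the preceding proofs show that $y_k\in B'$ for small $\tau$.
Let $r_k:=\rd(y_k,\cS)$, so that $\|g_k\|\le C(r_k+\lk)$.
For small $\tau$,~\eqref{E:raw} with $w=P_\cS(y_k)$ and Young's inequality give
$$
r_{k+1}^2\le r_k^2-\frac{2\tau}{c}r_k^2+2\tau G\lk r_k+C\tau^2(r_k+\lk)^2\le\Bigl(1-\frac\tau c\Bigr)r_k^2+C\lk^2 .
$$
Fix such a $\tau<c$.
Since $\lambda_{k+1}/\lk\to1$, we obtain $r_k=O(\lk)$.
Together with $\psi(y_k)\le Cr_k^2$ this proves (i).
It also gives $\|g_k\|\le C\lk$ and, by~\eqref{E:low}, $\Psi(y_k)\ge-C\lk$.

By the descent property in Lemma~\ref{L:step},
$$
\Phi_{j+1}(y_{j+1})=\Phi_j(y_{j+1})-(\lambda_j-\lambda_{j+1})\Psi(y_{j+1})\le\Phi_j(y_j)+C\lambda_j(\lambda_j-\lambda_{j+1}).
$$
Hence $\Phi_k(y_k)\le\Phi_j(y_j)+C\lk^2$ for $k/2\le j\le k$.
Summing~\eqref{E:raw} with $w=\by$ over these $j$ gives $2\tau\sum_j\Phi_j(y_j)\le\rho^2+Ck\lk^2$.
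Therefore
$$
\lk\Psi(y_k)\le\Phi_k(y_k)\le C/k+C\lk^2,
$$
which proves (ii).

For (iii), no flat segment starts at $\by$, so $Z=\{\by\}$ by Appendix~\ref{app:main}.
We claim that
\begin{equation}\label{E:quartic}
\Psi(y)\ge C^{-1}\rd^4(y,\by)\qquad(y\in\cS\cap\bB).
\end{equation}
By compactness it suffices to treat $y=\Exp_{\by}v$ with $v$ small.
We have $\Psi(y)=\ip pv+h(v)$, and $\ip pv\ge0$ by the optimality of $\by$.
If $\ip pv\ge\frac12\|p\|\|v\|$, then~\eqref{E:quartic} is immediate.
Otherwise the negative curvature at $\by$ gives $\ip{A_vp}{p}\ge C^{-1}\|v\|^2$, and Lemma~\ref{L:curv}(i) and (iii) give $h(v)\ge C^{-1}\|v\|^4$.
Finally, $\Psi(P_\cS(y_k))\le\Psi(y_k)+Gr_k=O(k^{-\vartheta})$, so (iii) follows from~\eqref{E:quartic} and (i).
\end{proof}

\subsection{Proof of Theorem~\ref{T:sharp}}\label{app:sharp}
We take a segment as the optimistic solution set.
We construct two convex functions that push the iterates toward its two ends, and we switch between them infinitely often.

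\paragraph{Coordinates.}
Let $\gamma:\br\to\cN$ be a unit-speed geodesic, let $\by:=\gamma(0)$, and let $E_1,\dots,E_{n-1}$ be a parallel orthonormal frame of $\dot\gamma^\perp$.
In case (i), we choose them so that $A_{\dot\gamma}E_1=0$ near $t=0$.
In cases (ii) and (iii), $\gamma$ runs along the first factor.
The Fermi coordinates $(t,z)\mapsto\Exp_{\gamma(t)}(\sum_iz_iE_i(t))$ form a global chart, in which $\gamma(t)$ is the projection onto $\gamma(\br)$ and $|z|$ is the distance to it.
On compact sets, the metric coefficients are $\delta_{ij}+O(|z|^2)$ and the Christoffel symbols are $O(|z|)$.
The geodesic equation therefore gives the following expansion, in which $\partial\Phi$ is the vector of partial derivatives.
If $|z|+|\partial\Phi(y)|=O(\sigma)$ with $\sigma\to0$, then in coordinates
\begin{equation}\label{E:coord}
\Exp_y(-\tau\,\cG\Phi(y))=y-\tau\,\partial\Phi(y)+O(\sigma^3).
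\end{equation}

\paragraph{Extension of convex functions.}
Fix a smooth convex $\chi:\br\to\br$ with $\chi=0$ on $(-\infty,1]$, $\chi'>0$ on $(1,\infty)$ and $\chi'=1$ on $[2,\infty)$.
Put $\chi_\delta:=\delta\chi(\cdot/\delta)$ for $\delta>0$, and let $\chi_0$ be the identity.

Let $u$ be smooth and g-convex on the ball of radius $4r$ about a point $o$ of a Hadamard manifold.
Let $\xi\ge0$ be a smooth cutoff that equals $1$ within distance $2r$ of $o$ and $0$ beyond distance $3r$.
The function $\chi_{r^2}(\rd^2(\cdot,o))$ is g-convex, and its Hessian is uniformly positive definite on the annulus $2r\le\rd(\cdot,o)\le3r$.
For large $K$, the function $\xi u+K\chi_{r^2}(\rd^2(\cdot,o))$ is thus smooth and g-convex on the whole manifold.
It agrees with $u$ near $o$, and it is nonnegative if $u$ is.
We call it an \emph{extension} of $u$.

\begin{lemma}\label{L:q}
Let $\beta_\pm(t):=1\mp t+Nt^2$ and $q_\pm:=\beta_\pm(t)|z|^2$.
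For large $N$, the functions $q_\pm$ are g-convex near $\by$.
In case \textup{(i)}, so is $z_1+Mq_+$ for large $M$.
\end{lemma}

\begin{proof}
Let $X$ be a tangent vector with coordinates $(\xi,\eta)\in\br\times\br^{n-1}$.
The coordinate Hessian of $q_\pm$ on $X$ is
$$
2N|z|^2\xi^2+4\beta_\pm'\,\xi\ip z\eta+2\beta_\pm|\eta|^2 .
$$
On a neighborhood of $\by$ in which $|t|,|z|\le1$, $|\beta_\pm'|\le2$ and $\frac78\le\beta_\pm\le2$, this is at least $(2N-32)|z|^2\xi^2+\frac54|\eta|^2$.
There, the Christoffel terms are at most $C_1|z|^2(\xi^2+|\eta|^2)$ in absolute value, with $C_1$ independent of $N$.
Taking $2N\ge33+C_1$ and shrinking the neighborhood, we obtain
\begin{equation}\label{E:hq}
\ip{\Hess q_\pm[X]}{X}\ge|z|^2\xi^2+|\eta|^2 .
\end{equation}
Since the Christoffel symbols vanish on $\gamma$, in case (i) we have at the points of $\gamma$ near $\by$
$$
\partial_{z_j}\Gamma^{z_1}_{tt}=\ip{R(E_j,\dot\gamma)\dot\gamma}{E_1}=-\ip{A_{\dot\gamma}E_1}{E_j}=0 .
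$$
Hence $\Gamma^{z_1}_{tt}=O(|z|^2)$ near $\by$.
The Hessian of $z_1$ has the components $-\Gamma^{z_1}_{ij}$, so
$$
|\ip{\Hess z_1[X]}{X}|\le C\bigl(|z|^2\xi^2+|z||\xi||\eta|+|z||\eta|^2\bigr)\le M\bigl(|z|^2\xi^2+|\eta|^2\bigr)
$$
for large $M$.
The last claim follows from~\eqref{E:hq}.
\end{proof}

\paragraph{The unperturbed problems.}
From now on $q_\pm$ denote nonnegative extensions of these functions, and $\ell:=\rho/4$.
The radius $\rho$ is chosen after all extensions below, so small that they agree with their defining formulas near $\bB$ and that $\beta_\pm\ge\frac12$ and $\mp\beta_\pm'\ge\frac12$ on $[-\rho,\rho]$.

In case (i), let $\tilde\Psi$ be an extension of $z_1+Mq_+$, and put
$$
\psi_0:=\tfrac12|z|^2,\qquad\Psi_0:=\tilde\Psi+\chi_{\ell^2}(\rd^2(\cdot,\by)),\qquad Q_\pm:=q_\pm .
$$
In case (iii), put
$$
\psi_0:=\tfrac12z^2,\qquad\Psi_0:=z+\chi_{\ell^2}(t^2),\qquad Q_\pm:=q_\pm .
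$$
In case (ii), use Fermi coordinates $(u,v)$ on $\bH^2$, in which the metric is $\mathsf g=\cosh^2v\,du^2+dv^2$ and $\gamma(\br)=\{u=v=0\}$.
Near $\by$, the distance $|z|$ to $\gamma(\br)$ is comparable to $|u|+|v|$.
The Hessian of a function $\phi$ on $\bH^2$ has the components
$$
H_{uu}=\phi_{uu}+\sinh v\cosh v\;\phi_v,\qquad H_{uv}=\phi_{uv}-\tanh v\;\phi_u,\qquad H_{vv}=\phi_{vv}.
$$
For $\psi_0:=e^{-u}\sinh^2v/\cosh v$, these formulas give the nonnegative Hessian form
$$
\psi_0\,\mathsf g+\frac{2e^{-u}}{\cosh^3v}\,(\sinh v\cosh v\,du-dv)^2 .
$$
For $\phi:=v-\frac12u^2v+v^2+u^4$, they give
$$
H_{uu}=12u^2+2v^2+O(|z|^3),\qquad H_{uv}=-u+O(|z|^3),\qquad H_{vv}=2 .
$$
The determinant is $23u^2+4v^2+O(|z|^3)$, so $\phi$ is g-convex near the origin.
Let $\tilde\Psi$ be an extension of $\phi$ to $\bH^2$, and put
$$
\Psi_0:=\tilde\Psi+\chi_{\ell^2}(t^2),\qquad Q_\pm:=q_\pm^2 .
$$

In all three cases, $\psi_0$ and $\Psi_0$ are smooth and g-convex on $\cN$.
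On $\bB\cap\arg\min\psi_0$, the function $\Psi_0$ is nonnegative and vanishes exactly on $Z:=\gamma([-\ell,\ell])$.
By g-convexity, $Z$ is the optimistic solution set of the pair $(\psi_0,\Psi_0)$, and both optimal values are zero.
The functions $Q_\pm$ are smooth, nonnegative and g-convex, and they vanish on $\gamma([-\rho,\rho])$.

For a function $W$, \emph{the problem perturbed by $W$} means the pair $(\psi_0+W,\Psi_0)$ in case (i), and the pair $(\psi_0,\Psi_0+W)$ in cases (ii) and (iii).
We write $(t_k,z_k)$ for the coordinates of $y_k$.

\begin{lemma}\label{L:steer}
Let $\eps,\tau>0$.
Suppose that $\rd(y_k,Z)\to0$ and that, for all large $k$, the sequence $\{y_k\}$ satisfies~\eqref{E:upd} for the problem perturbed by $\eps Q_\pm$.
Then $\pm t_k>\ell/2$ for infinitely many $k$.
\end{lemma}

\begin{proof}
The two signs are treated in the same way, so take $Q_+$, and suppose that $t_k\le\ell/2$ for all large $k$.
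Below, $\Phi_k$ refers to the perturbed problem, and the one-step relations hold for large $k$.
The term of $\Psi_0$ that contains $\chi_{\ell^2}$ has zero gradient on $Z$.
Its $t$-derivative at $y_k$ is nonpositive for large $k$, since it can be nonzero only when $y_k$ is close to $\gamma(-\ell)$.

\emph{Case \textup{(i)}.}
Put $\sigma_k:=|z_k|+\lk$.
Then~\eqref{E:coord} gives
$$
z_{1,k+1}=O(|z_k|)-\tau\lk(1+o(1))+O(\sigma_k^3),\qquad t_{k+1}-t_k\ge\tfrac12\tau\eps|z_k|^2-C\sigma_k^3 .
$$
The first relation gives $\sigma_k\le C(|z_k|+|z_{k+1}|)$.
Hence $\sum_k|z_k|^2=\infty$ and $\sigma_k^3=o(|z_k|^2+|z_{k+1}|^2)$.
Summing the second relation gives $t_k\to\infty$, a contradiction.

\emph{Case \textup{(iii)}.}
Here $t_{k+1}-t_k\ge\frac12\tau\eps\lk z_k^2$, so $\sum_k\lk z_k^2<\infty$.
As before, $\lk\le C(|z_k|+|z_{k+1}|)$.
By monotonicity,
$$
\lambda_{k+1}^3\le\lambda_{k+1}\lk^2\le C\bigl(\lk z_k^2+\lambda_{k+1}z_{k+1}^2\bigr).
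$$
Thus $\sum_k\lk^3<\infty$, a contradiction.

\emph{Case \textup{(ii)}.}
The exponential map acts separately on the two factors.
In the first factor, $t_{k+1}-t_k\ge\frac12\tau\eps\lk|z_k|^4$, so
\begin{equation}\label{E:z4}
\sum_k\lk|z_k|^4<\infty .
\end{equation}
In the second factor we apply~\eqref{E:coord} in the coordinates $(u,v)$, with $\sigma_k:=|v_k|+\lk$.
At $y_k$,
$$
\partial_v\Phi_k=\lk(1+o(1))+O(|v_k|),\qquad\partial_u\Phi_k=-\psi_0(y_k)-\lk u_kv_k+O(\lk|z_k|^3).
$$
The $v$-component of~\eqref{E:coord} gives $\sigma_k\le C(|v_k|+|v_{k+1}|)$.
Since $u_k\to0$, the $u$-component gives
$$
u_{k+1}-u_k=\tau v_k^2+o(\sigma_k^2)+O(\lk|z_k|^3).
$$
Summing, absorbing the terms $o(\sigma_k^2)$ and using the boundedness of $u_k$ and $v_k$, we find that
$$
\sum_{k\le K}\lk^2\le C+C\sum_{k\le K}\lk|z_k|^3\qquad\text{for every }K .
$$
By Abel summation, a series whose partial sums are bounded above keeps this property when its terms are multiplied by the nonincreasing positive weights $\lk^{1/3}$.
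Hence $T_K:=\sum_{k\le K}\lk^{7/3}$ satisfies
$$
T_K\le C+C\sum_{k\le K}\lk^{4/3}|z_k|^3\le C+C\Bigl(\sum_{k\le K}\lk|z_k|^4\Bigr)^{3/4}T_K^{1/4},
$$
by H\"older's inequality.
By~\eqref{E:z4}, $T_K$ is bounded, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
Let $Q_j:=Q_+$ for even $j$ and $Q_j:=Q_-$ for odd $j$.
Let $\mathcal W$ be the set of functions
$$
W=\sum_{j\ge1}\eps_j\,\chi_{\delta_j}(Q_j),\qquad\eps_j\ge0,\quad\delta_j\ge0,\quad\sum_j\eps_j\le1 .
$$
For $\delta>0$ and $Q=Q_\pm$,
$$
\cG\chi_\delta(Q)=\chi'(Q/\delta)\,\cG Q,\qquad\Hess\chi_\delta(Q)=\chi'(Q/\delta)\,\Hess Q+\delta^{-1}\chi''(Q/\delta)\,\cG Q\otimes\cG Q .
$$
On each compact set,~\eqref{E:gl} gives $\|\cG Q\|^2\le C\delta$ wherever $Q\le2\delta$.
Hence the functions $\chi_\delta(Q)$ are bounded in $C^2$ on compact sets, uniformly in $\delta$, and $\cG\chi_\delta(Q)\to\cG Q$ uniformly on $\bB$ as $\delta\to0$.
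It follows that the members of $\mathcal W$ are $C^2$ and obey a common $C^2$ bound on $\bB$.
They are also nonnegative and g-convex, and they vanish on $\gamma([-\rho,\rho])$.

Apply Lemma~\ref{L:approach} to $(\psi_0,\Psi_0)$ with $\rho'=3\rho/4$, $r=\rho/2$ and $r_0=\rho/4$.
It gives $\tau_1>0$ such that, for all $W\in\mathcal W$, $\tau\le\tau_1$ and $\rd(y_0,\by)\le\rho/4$, the iterates of the problem perturbed by $W$ stay in $B'$ and satisfy $\rd(y_k,Z)\to0$.

Let $K\ge1$ bound $\|\cG Q_\pm\|$ on $\bB$.
We choose positive numbers $\eps_j,\eta_j,\delta_j$ by induction on $j$.
Let $W_{j-1}$ be the sum of the first $j-1$ terms of the series, which vanishes on a neighborhood of $Z$, and put
$$
\eps_j:=2^{-j}K^{-1}\min\{1,\eta_1,\dots,\eta_{j-1}\},\qquad\tilde W_j:=W_{j-1}+\eps_jQ_j\in\mathcal W .
$$
By Lemma~\ref{L:steer}, the problem perturbed by $\tilde W_j$ has the following property:
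\begin{equation}\label{E:visit}
\text{if }\tau\in[\tau_1/j,\tau_1]\text{ and }\rd(y_0,\by)\le\rho/4,\text{ then }(-1)^jt_k>\ell/2\text{ for some }k\ge j .
\end{equation}
Each iterate depends continuously on $(\tau,y_0,\cG W|_{\bB})$, with the uniform norm on the last variable, and the pairs $(\tau,y_0)$ in~\eqref{E:visit} form a compact set.
Hence there is $\eta_j>0$ such that~\eqref{E:visit} holds for every $W\in\mathcal W$ with $\|\cG W-\cG\tilde W_j\|\le2\eta_j$ on $\bB$.
Choose $\delta_j>0$ so that $W_j:=W_{j-1}+\eps_j\chi_{\delta_j}(Q_j)$ satisfies $\|\cG W_j-\cG\tilde W_j\|\le\eta_j$ on $\bB$.

The full sum $W\in\mathcal W$ satisfies $\|\cG W-\cG W_j\|\le K\sum_{i>j}\eps_i\le\eta_j$ on $\bB$, so it has property~\eqref{E:visit} for every $j$.
For every $\tau\in(0,\tau_1]$ and $\rd(y_0,\by)\le\rho/4$, its iterates therefore have $t_k>\ell/2$ infinitely often and $t_k<-\ell/2$ infinitely often.
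They do not converge, and we take $s_0:=\tau_1/(1-\mu)$.

It remains to check the assumptions for the perturbed problem.
In case (i), $\gamma([-\rho,\rho])\subset\cS\subset\gamma(\br)$.
Points of $\bB$ have $|t|\le\rho$, so $\rd^2(y,\cS)=|z|^2\le2\psi(y)$ on $\bB$.
In cases (ii) and (iii), $\psi=\psi_0$, and $\cS$ is the complete totally geodesic submanifold $\{v=0\}$ or $\{z=0\}$.
The distance to it is $|v|$ or $|z|$, and Assumption~\ref{A:qg} follows from the formula for $\psi_0$.
In all cases $\Sopt=Z$, which contains $\by$.
\end{proof}

\subsection{Proof of Corollary~\ref{C:class}}\label{app:class}
\begin{proof}
The conditions are sufficient by Theorem~\ref{T:main}.
Suppose that $\sum_k\ak<\infty$, and take $\psi=0$, $\Psi=\frac12\rd^2(\cdot,\by)$ and $y_0\ne\by$.
For $s<1$, the distance $\rd(y_k,\by)=\rd(y_0,\by)\prod_{j<k}(1-s\mu\alpha_j)$ has a positive limit, so (P) fails.
If $\cN$ has a flat segment and $\sum_k\ak^2=\infty$, then Assumption~\ref{A:mult} holds, and (P) fails for the problem of Theorem~\ref{T:sharp}(i).
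\end{proof}

\end{document}
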